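# FINITE TABLES OF DUALITY STATES OVER PRODUCTS OF CONES

Claude

*Autonomous unpublished manuscript*

**Introduction.** Ben-Israel, Charnes and Kortanek [2], building on Duffin [4], classified the states of a dual pair of conic linear programs. Their examples of these states use one circular cone and two fixed matrices, with only the right side $b$ and the objective $c$ varying. This suggests a finer classification: fix the matrix, tabulate the state against $b$ and $c$, and merge equal rows and equal columns. Over a polyhedral cone the resulting table is at most $2\times2$.

We prove that if each of several closed convex cones has a finite table for every matrix, then so does their product, however the equations couple the factors. In particular, all tables are finite over any finite product of closed convex cones of dimension at most five. No smoothness or semialgebraicity is assumed. Dimension five is best possible: the six-dimensional cone $S^3_+$ of positive semidefinite $3\times3$ matrices has a table with a continuum of rows. Over $N$ circular cones and an arbitrary polyhedral cone, the largest possible number of rows is exactly $2^N+D_N-1$, where $D_N$ is the Dedekind number.

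It follows that $S^3_+$ has no extended formulation over any finite product of closed convex cones of smaller dimension. The closest earlier results known to us are those of Fawzi [6], who excluded products of second-order cones, and of Saunderson [10], who extended an argument of Averkov [1] and excluded products of cones whose nonzero proper faces are rays.

## 0. Notations and preliminaries

Let $C\subset R^n$ be a closed convex cone with dual $C^*$. Faces are nonempty. A cone is *regular* if it is closed, convex, pointed and has interior points. For $A\in R^{m\times n}$, $b\in R^m$, $c\in R^n$ we study

(I.C) $\quad\sup(c,x)$ subject to $Ax=b$, $x\in C$,

(II.C\*) $\quad\inf(b,y)$ subject to $A^ty-c\in C^*$.

As in [2], a problem is CONS if feasible and INC otherwise. A CONS problem is BD if its value is finite and UBD otherwise. An *asymptotic solution* of (I.C) is a sequence $x_k\in C$ with $Ax_k\to b$. For (II.C\*) it is a sequence $(y_k,z_k)$ with $z_k\in C^*$ and $A^ty_k-z_k\to c$. A problem is AC if it has an asymptotic solution and SINC otherwise. We write WINC for "AC and INC".

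The *barrier cone* $\operatorname{bar}X$ of a nonempty convex set $X$ consists of the $c$ for which $(c,\cdot)$ is bounded above on $X$. Three known facts will be used.

**(S)** [2, §0]. (I.C) is AC iff $A^ty\in C^*$ implies $(b,y)\ge0$. (II.C\*) is AC iff $Ax=0$, $x\in C$ imply $(c,x)\le0$.

**(D)** [2, Lemma 1]. If (I.C) is AC and (II.C\*) is CONS, the value of (II.C\*) is the supremum of $\limsup(c,x_k)$ over the asymptotic solutions of (I.C).

**(B)** [11, Theorem 20.1]. If a polyhedron $X$ meets the relative interior of a closed convex set $Y$, then $\operatorname{bar}(X\cap Y)=\operatorname{bar}X+\operatorname{bar}Y$.

The *state* $\sigma(b,c)$ is given by the following scheme.

| (I.C) \ (II.C\*) | CONS | WINC | SINC |
|---|---|---|---|
| CONS | 1 | 5 if (I.C) is BD, 7 if UBD | 8 |
| WINC | 2 if (II.C\*) is BD, 3 if UBD | 11 | 9 |
| SINC | 4 | 6 | 10 |

The numbers 1–10 are those of [2]. The other asymptotic attributes used there are determined by these cases, by (S) and Lemmas 1–7 of [2]. State 11 was excluded there in error (cf. the erratum), and it occurs in Example 2 below.

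The two problems play symmetric roles. Put $L=\ker A$. If $b$ is outside the range of $A$, then (I.C) is SINC. If $b=Ax^0$, then (I.C) maximizes $(c,x)$ over $(x^0+L)\cap C$, while (II.C\*) amounts to maximizing $(-x^0,z)$ over $(-c+L^\perp)\cap C^*$.

**DEFINITION.** (i) The *table* of $(A,C)$ is the array $\sigma(b,c)$, with rows indexed by $b$ and columns by $c$, after equal rows and equal columns have been identified. The cone $C$ *has finite tables* if this table is finite for every $A$.

(ii) For a subspace $L$, the *$L$-slices* of $C$ are the sets $(x+L)\cap C$ with $x\in C$. The cone $C$ is *tame* if, for each $L$, its $L$-slices have only finitely many distinct barrier cones.

(iii) A cone $K$ has a *lift over* $C$ if $K=\pi(C\cap V)$ for a linear map $\pi$ and an affine subspace $V$.

Finally, $[N]=\{1,\dots,N\}$, and $D_N$ is the number of nondecreasing functions from the subsets of $[N]$ to $\{0,1\}$. Put
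$$t_N=2^N+D_N-1 .$$
Thus $t_1,\dots,t_5$ are $4,\ 9,\ 27,\ 183,\ 7612$.

## 1. The tables

The proof of the theorem has two parts. Part 1 establishes the lower bounds by examples. Part 2 establishes finiteness and the upper bound through seven lemmas.

**THEOREM.** (a) *A finite product of closed convex cones has finite tables iff each factor has finite tables.*

(b) *A closed convex cone $K\subset R^k$ has finite tables if $k\le5$. It also has finite tables if, in both $K$ and $K^*$, each nonzero point lies on only finitely many nonpolyhedral faces.*

(c) *The cone $S^3_+\subset R^6$ has a table with a continuum of rows and of columns.*

(d) *Let $K_1,\dots,K_N$, $N\ge1$, be nonpolyhedral regular cones. For some orthant $P$, some table over $P\times K_1\times\dots\times K_N$ has at least $t_N$ rows and at least $t_N$ columns. If all proper faces of each $K_j$ and $K_j^*$ are polyhedral, then for every polyhedral cone $P$, every table over $P\times K_1\times\dots\times K_N$ has at most $t_N$ rows and at most $t_N$ columns.*

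**PROOF.** *Part 1. The lower bounds.*

**Example 1.** Write the elements of $C=S^3_+$ as
$$X=\begin{pmatrix}U&v\\ v^t&\beta\end{pmatrix},\qquad v\in R^2,$$
and let $AX=U$. For unit vectors $s,t\in R^2$ take the right side $tt^t$ and the objective $(s,v)$. The feasible points are those with $v=\alpha t$ and $\beta\ge\alpha^2$, $\alpha\in R$. So (I.C) is BD iff $(s,t)=0$.

The problem (II.C\*) is INC, because some right side makes (I.C) UBD. It is AC by (S), because $U=0$ forces $v=0$. Hence the state is 5 if $(s,t)=0$ and 7 otherwise. This proves (c), and it also shows that $S^3_+$ is not tame.

**Example 2.** Suppose first that each $K_j$ is three-dimensional. It then has linear coordinates $(p,w,q)$ such that

(E1) $p\ge0$ and $q\ge0$ on $K_j$, and $(1,0,0)\in K_j$;

(E2) on $K_j$, $q=0$ implies $w\le0$;

(E3) for all $q>0$ and $w\ge0$ there is a $p$ with $(p,w,q)\in K_j$.

For the circular cone $\{w^2\le2pq,\ p,q\ge0\}$ of [2] this is evident. In general, let $\Delta$ be a compact plane base of $K_j$. It has infinitely many extreme points, so some boundary arc issuing from a point $e$ carries extreme points accumulating at $e$. Choose affine coordinates $(w,q)$ with origin $e$, with the positive $w$-axis tangent to this arc and the positive $q$-axis through an interior point of $\Delta$. Then $q\ge0$ on $\Delta$. Since the arc does not begin with a segment, $\Delta$ has no point $(w,0)$ with $w>0$. Also $w/q\to\infty$ as one approaches $e$ along the arc. Setting $p=1$ on $\Delta$ gives (E1)–(E3).

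Let $I$ range over the nonempty subsets of $[N]$. On variables $(p_j,w_j,q_j)\in K_j$ and $u_I\ge0$ impose
$$q_j=\beta_j,\qquad u_I\le w_j\ \ (j\in I),\qquad \sum_{j\in I}w_j\ge b_I .$$
With nonnegative slack variables these constraints define $P$ and $A$.

Let $J,J'$ range over all subsets of $[N]$, and let $f,g$ range over the $D_N-2$ nonconstant nondecreasing functions. We use the following right sides and objectives.

- $b^J$: $\beta$ is the indicator of $J$, and all $b_I=0$.
- $b^g$: $\beta=0$ and $b_I=g(I)$.
- $b^\infty$: $\beta_1=-1$, and all other entries are zero.
- $c^{J'}$ is the objective $-\sum_{j\in J'}p_j$.
- $c^f$ is the objective $\sum_If(I)u_I$.
- $c^\infty$ is the objective $p_1$.

We claim that the states are as follows.

| | $c^{J'}$ | $c^f$ | $c^\infty$ |
|---|---|---|---|
| $b^J$ | 1 | $5+2f(J)$ | 8 |
| $b^g$ | $2+g(J')$ | 11 | 9 |
| $b^\infty$ | 4 | 6 | 10 |

For $b^J$ the problem (I.C) is CONS by (E3), and for $b^\infty$ it is SINC by (E1). For $b^g$ it is INC by (E2), since $g([N])=1$. It is also AC, as one sees by taking $w_j=1$, $q_j=1/k$, $u_I=0$.

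Consider $(b^J,c^f)$. By (E2), $u_I=0$ unless $I\subset J$, so the objective vanishes if $f(J)=0$. If $f(J)=1$, then $u_J$ can be made arbitrarily large by (E3). Thus (I.C) is UBD iff $f(J)=1$.

Taking $J=[N]$ shows that (II.C\*) is INC for $c^f$. It is AC by (S), because all $u_I$ vanish on solutions of the homogeneous system. For $c^{J'}$ it is CONS, with $y=0$. For $c^\infty$ it is SINC by (S) and (E1).

There remains $(b^g,c^{J'})$. If $g(J')=0$, every $I$ with $g(I)=1$ has an element outside $J'$. Set the blocks $j\in J'$ and all $u_I$ to zero, and take $w_j=1$, $q_j=1/k$ for $j\notin J'$. This is an asymptotic solution with objective zero, so the state is 2 by (D).

If $g(J')=1$, every asymptotic solution has $q_j\to0$ and $\liminf\sum_{j\in J'}w_j\ge1$. Suppose that $\sum_{j\in J'}p_j$ is bounded along a subsequence. Along a further subsequence one fixed $j\in J'$ has $w_j\ge1/(2N)$. Dividing this block by $w_j$ and passing to a limit gives a point $(p,1,0)\in K_j$, contrary to (E2). So the objective tends to $-\infty$, and the state is 3 by (D). This proves the claim.

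The $t_N$ displayed rows are distinct, and so are the columns, because the coordinate functions separate the subsets of $[N]$.

Now let the dimensions of the $K_j$ be arbitrary. By a theorem of Klee [7, §4], a convex body is a polytope if all its plane sections through a given interior point are polygons. Hence some three-dimensional subspace $V_j$ meets the interior of $K_j$ and cuts out a nonpolyhedral cone. Apply the construction to the cones $K_j\cap V_j$, and adjoin the equations of $V_j$ with zero right sides.

The primal solution sets, including the homogeneous one, are unchanged. By (B), $(K_j\cap V_j)^*=K_j^*+V_j^\perp$. So the dual solution sets, including the homogeneous one, project onto the former ones with the same objective values. In view of (S), the displayed states are unchanged. This proves the lower bound in (d).

*Part 2. Finiteness and the upper bound.*

**LEMMA 1.** *$C$ has finite tables iff $C$ and $C^*$ are tame.*

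**PROOF.** Let $L=\ker A$, and note that every subspace arises in this way. If $b$ is CONS, its row determines, and is determined by, the barrier cone of its feasible set, which is an $L$-slice of $C$. By symmetry, the columns of the CONS objectives correspond to the barrier cones of the $L^\perp$-slices of $C^*$. So a finite table forces both families of barrier cones to be finite.

Conversely, suppose that both families are finite. The row of a WINC right side is determined by its entries in the finitely many CONS columns, and all SINC right sides have the same row. So there are finitely many rows, and hence finitely many columns. □

**LEMMA 2.** *A closed convex cone with a lift over a tame cone is tame.*

**PROOF.** Let $K=\pi(C\cap V)$, and let $V_0$ be the subspace parallel to $V$. Every $L$-slice of $K$ is $\pi F$ for some $(V_0\cap\pi^{-1}L)$-slice $F$ of $C$. Moreover $\operatorname{bar}\pi F=\{c:\pi^tc\in\operatorname{bar}F\}$. □

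Call the smallest face of $C$ containing a slice the *face of the slice*. A slice meets the relative interior of its face [11, Theorems 18.1 and 18.2].

**LEMMA 3.** *Let an $L$-slice of $C$ have face $G$ and barrier cone $B$. Then*
$$-B=G^*+L^\perp,\tag{1}$$
*and for every subspace $W\subset L$,*
$$\bigl((-B)\cap W^\perp\bigr)^*=L\cap\operatorname{cl}(G+W).\tag{2}$$

**PROOF.** The slice has the form $(x+L)\cap G$ with $x\in\operatorname{ri}G$, so (B) gives (1). Since $L^\perp\subset W^\perp$,
$$(-B)\cap W^\perp=(G^*\cap W^\perp)+L^\perp=(G+W)^*+L^\perp .$$
Taking duals gives (2). □

**LEMMA 4.** *A closed convex cone $K\subset R^k$ is tame if $k\le5$, or if each nonzero point of $K$ lies on only finitely many nonpolyhedral faces.*

**PROOF.** Fix $L$. The face $G$ of any $L$-slice contains $L\cap K$. By (2) with $W=0$, all the barrier cones therefore have the same closure, $-(L\cap K)^*$.

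Let $k\le5$. Then $L$ has dimension at most two or codimension at most two. In the first case each barrier cone is the inverse image of a convex cone in $R^k/L^\perp$, a space of dimension at most two. At most four convex cones containing the origin in such a space have a given closure. In the second case $G$ is the inverse image in $K$ of a face of the image of $K$ in $R^k/L$. That image has at most four faces, and (1) applies.

Now assume the condition on faces. If $L\cap K=\{0\}$, all the slices are bounded. Otherwise their faces contain a common nonzero point, so only finitely many of them are nonpolyhedral. For polyhedral $G$ the cone (1) is closed, and hence equals $(L\cap K)^*$. □

In the next two lemmas $C=K_1\times\dots\times K_N$. For a vector $v$, let $v^{(j)}$ agree with $v$ in block $j$ and vanish elsewhere. For a subspace $W$ put
$$\widehat W=\operatorname{span}\{w^{(j)}:w\in W,\ j\in[N]\}.$$
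This is the product of the projections of $W$ on the blocks. A convex cone containing the origin is a product iff it is preserved by all the maps $v\mapsto v^{(j)}$. In particular, every face of $C$ is a product.

**LEMMA 5.** *For a subspace $L$ and a face $G$ of $C$ define*
$$W_0=\{0\},\qquad W_{l+1}=\operatorname{span}\bigl(L\cap\operatorname{cl}(G+W_l)\bigr).\tag{3}$$
*Then $W_l\subset W_{l+1}\subset L\cap\operatorname{span}G$, and $\operatorname{cl}(H+W_l)$ is a product for every face $H\supset G$.*

**PROOF.** The inclusions follow at once by induction. For the last assertion it suffices to prove
$$\widehat{W_l}\subset\operatorname{cl}(G+W_l),$$
since then $\operatorname{cl}(H+W_l)=\operatorname{cl}(H+\widehat{W_l})$.

This is clear for $l=0$. If it holds for $l$, then $T=\operatorname{cl}(G+W_l)$ is a product. For $r\in L\cap T$ we have
$$r^{(j)}\in T,\qquad -r^{(j)}=(r-r^{(j)})-r\in T+W_{l+1}.$$
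So the convex cone $\operatorname{cl}(G+W_{l+1})$ contains $\pm r^{(j)}$. These vectors span $\widehat{W_{l+1}}$. □

**LEMMA 6.** *If $K_1,\dots,K_N$ are tame, so is $C$.*

**PROOF.** If $U$ is a product of subspaces, the $U$-slices of $C$ are products of slices of the $K_j$. They therefore have finitely many barrier cones. We reduce the general case to this one.

Suppose that $L$-slices $F^1,F^2,\dots$ have pairwise distinct barrier cones $B^i$. Let $G^i$ be their faces, choose $x^i\in F^i\cap\operatorname{ri}G^i$, and let $W^i_l$ be the subspaces (3) for $G^i$.

*Step 1. For each $l$ we may pass to an infinite subsequence on which $W^i_l$ is constant.*

This is trivial for $l=0$. Assume that $W^i_l=W$ for all $i$, and put
$$Z^i=L\cap\operatorname{cl}(G^i+W).$$
Pass to an infinite subsequence for which $W'=\operatorname{span}\bigcup_iZ^i$ has the least possible dimension. Further infinite subsequences then have the same $W'$.

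Put $U=\widehat{W'}$. Pass to a further subsequence on which the slices $(x^i+U)\cap C$ have a common barrier cone. Let $H^i$ be their faces, and put $T^i=\operatorname{cl}(H^i+W)$. Since $x^i\in\operatorname{ri}G^i$, we have $H^i\supset G^i$. Thus $T^i$ is a product by Lemma 5.

Apply (2) with $U$ in place of $L$. It shows that $U\cap T^i$ is independent of $i$. This cone contains $Z^i$. Hence the convex cone $Z$ generated by all the $Z^i$ satisfies
$$Z\subset L\cap T^i\quad\text{for every }i,\qquad\operatorname{span}Z=W'.$$

Fix $i$, a point $r\in\operatorname{ri}Z$, and $\varepsilon>0$. We claim that
$$\varepsilon x^i+r\in\operatorname{ri}T^i.\tag{4}$$
Otherwise some $z\in(T^i)^*$ vanishes at this point but not on all of $T^i$. As $z\perp W$, it does not vanish on all of $H^i$. Both $x^i$ and $r$ lie in $T^i$, so $(z,x^i)=(z,r)=0$. Since $r\in\operatorname{ri}Z$, it follows that $z\perp Z$.

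For $s\in Z$, each $s^{(j)}$ lies in the product $T^i$. The numbers $(z,s^{(j)})$ are thus nonnegative with sum zero, so they all vanish. Therefore $z\perp U$. The slice $(x^i+U)\cap C$ then lies in the proper face $H^i\cap z^\perp$ of $H^i$, contrary to the choice of $H^i$. This proves (4).

Since $\operatorname{ri}T^i\subset H^i+W$, we can write $\varepsilon x^i+r=h+w$ with $h\in C$ and $w\in W$. Now $r-w\in L$, so $h/\varepsilon\in F^i\subset G^i$. Thus $\varepsilon x^i+r\in G^i+W$, and letting $\varepsilon\to0$ gives $r\in Z^i$.

We have shown that $\operatorname{ri}Z\subset Z^i\subset Z$. Hence $W^i_{l+1}=W'$ for every $i$, which completes the induction.

*Step 2. The contradiction.*

The chains (3) are stationary from $l=n$ on. By Step 1 we may therefore assume that a single subspace $W$ satisfies
$$L\cap\operatorname{cl}(G^i+W)=W\subset\operatorname{span}G^i\qquad\text{for all }i.$$
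By (2), the convex cone $B^i\cap W^\perp$ is dense in $W^\perp$, and so equals $W^\perp$. Put $U=\widehat W$. Then $U^\perp\subset W^\perp\subset B^i$, and (1) gives
$$-B^i=\bigl((G^i)^*+U^\perp\bigr)+L^\perp.\tag{5}$$

The subspace $\operatorname{span}G^i$ is a product containing $W$, so it contains $U$. Hence the slice $(x^i+U)\cap C$ lies in $C\cap\operatorname{span}G^i=G^i$, and its face is $G^i$. By (1), its barrier cone is $-\bigl((G^i)^*+U^\perp\bigr)$. As $U$ is a product, there are only finitely many such cones. By (5) there are only finitely many $B^i$, a contradiction. □

**LEMMA 7.** *The upper bound in* (d) *holds.*

**PROOF.** Write $x=(x_0,x_1,\dots,x_N)$ with $x_0\in P$. For a CONS right side $b$, let $F(b)$ be the feasible set. Let $J(b)$ be the set of $j\in[N]$ such that $x_j\in\operatorname{int}K_j$ for some $x\in F(b)$. The face of $F(b)$ has the factor $K_j$ for $j\in J(b)$, and its other factors are polyhedral. We first show that
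$$J(b')\subset J(b)\ \Longrightarrow\ \operatorname{bar}F(b)\subset\operatorname{bar}F(b').\tag{6}$$

Let $G_0\times\dots\times G_N$ be the face of $F(b')$. Then $F(b')$ lies in the polyhedron
$$\{x:Ax=b',\ x_j\in G_j\text{ for }j\notin J(b')\},$$
where $j=0$ is included. A polyhedron is the sum of a polytope and its recession cone. So each $x\in F(b')$ equals $a+d$, where $a$ lies in a fixed bounded set, $Ad=0$, and $d_j\in G_j$ for $j\notin J(b')$.

Choose $\bar x\in F(b)$ with $\bar x_j\in\operatorname{int}K_j$ for all $j\in J(b)$. For a small $\varepsilon>0$, independent of $x$,
$$\bar x_j+\varepsilon d_j=(\bar x_j-\varepsilon a_j)+\varepsilon x_j\in K_j\qquad(j\in J(b')).$$
Hence $\bar x+\varepsilon d\in F(b)$. If $c\in\operatorname{bar}F(b)$, it follows that $(c,d)$, and therefore $(c,x)$, is bounded above. This proves (6).

By (6), the row of a CONS right side depends only on $J(b)$. So there are at most $2^N$ CONS rows.

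Now let (II.C\*) be WINC for $c$. If $J(b)=\varnothing$, then $F(b)$ is a polyhedron. In this case (I.C) is BD, because an improving ray would contradict (S).

If $J(b)=[N]$, apply (B) to the polyhedron $\{Ax=b,\ x_0\in P\}$ and the set $\{x:x_j\in K_j,\ j\in[N]\}$. This gives $\operatorname{bar}F(b)=\operatorname{range}A^t-C^*$. In this case (I.C) is UBD, because (II.C\*) is INC.

Put $f_c(J)=1$ if $J=[N]$, or if $J\supset J(b)$ for some $b$ making (I.C) UBD. Put $f_c(J)=0$ otherwise. By (6) and the two cases just treated, $f_c$ is nondecreasing and nonconstant, and
$$\sigma(b,c)=5+2f_c(J(b))\qquad\text{for every CONS }b.$$
So $f_c$ determines the column of $c$, and there are at most $D_N-2$ WINC columns.

By symmetry there are at most $2^N$ CONS columns and at most $D_N-2$ WINC rows. There is at most one SINC row and one SINC column. Each total is thus at most $t_N$. □

Since $(K_1\times\dots\times K_N)^*=K_1^*\times\dots\times K_N^*$, part (a) follows from Lemmas 1, 2 and 6. Part (b) follows from Lemmas 1 and 4. Parts (c) and (d) are given by the examples and Lemma 7. □

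**COROLLARY.** *$S^3_+$ has no lift over a finite product of closed convex cones, each of which either has dimension at most five or has only finitely many nonpolyhedral faces through each nonzero point.*

**PROOF.** Such a product is tame by Lemmas 4 and 6, whereas $S^3_+$ is not tame by Example 1. Apply Lemma 2. □

## 2. Remarks

(i) Both hypotheses of (d) hold for every nonpolyhedral regular cone in $R^3$, including the exponential and power cones. They also hold for the Lorentz and $p$-norm cones, $1<p<\infty$, of any dimension at least three. For any $N$ of these cones, the maximum number of rows over all $P$ and $A$ is exactly $t_N$.

(ii) The face condition in (b) holds for the cone of nonnegative binary forms of any even degree. Each face consists of the nonnegative multiples of $h^2$, for a product $h$ of real linear forms, and a nonzero form has only finitely many such divisors up to scale. The dual is the cone of positive semidefinite Hankel matrices. It is generated by point evaluations, and each proper face is generated by evaluations at zeros of a nonzero form, hence is polyhedral.

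The Corollary therefore excludes lifts of $S^3_+$ by Hankel matrix inequalities and univariate nonnegativity constraints of all degrees. These cones have arbitrarily long chains of faces, so the criterion of [10] does not cover them.

(iii) A symmetric cone has finite tables iff it is a product of half-lines and Lorentz cones. Indeed, by the classification of symmetric cones [5], every other irreducible factor has $S^3_+$ as a section. For general cones we do not claim that the conditions in (b) are necessary, and we have not bounded the size of the tables in (a).

(iv) Finiteness is lost, already over two circular cones and a half-line, if state 1 is split according to whether the duality gap vanishes. Let $(p,w,q)$ and $(p',w',q')$ lie in the circular cone of Example 2, let $s\ge0$, and consider this variant of the example in [2, §2]:
$$\text{maximize }2\theta w-p\quad\text{s.t.}\quad q=\tfrac12,\quad q'=0,\quad w-w'+s=t .$$
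Feasibility forces $w'=0$, so the value is $\theta^2-\max(0,\theta-t)^2$.

The inequality $2\theta w-p\le2\theta^2q$ holds on the cone and gives a dual solution of value $\theta^2$. This solution is optimal by (D), since $w=\theta$, $p=\theta^2$, $w'=\theta-t$, $s=0$, $q'=1/k$ extends to an asymptotic solution. The state is always 1, but the gap vanishes iff $\theta\le t$. Different values of $t$ thus give different rows in the refined table.

(v) Formula (1) is the minimal-face duality of Borwein and Wolkowicz [3]. The chain (3) is modelled on the successive recession directions used to study weak infeasibility by Liu and Pataki [8] and by Lourenço, Muramatsu and Tsuchiya [9]. Those constructions treat one system at a time, whereas Lemma 6 compares the chains of infinitely many right sides.
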